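# Representation of Continuous Preferences on $d$-Dimensional Separable Metric Spaces by $4d+3$ Criteria and One Star-Shaped Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $d$ we construct one strongly star-shaped cone $K_d\subset\mathbb R^{4d+3}$ such that every closed reflexive relation on a separable metric space of dimension at most $d$ has the form $F(x)-F(y)\in K_d$ with a continuous mapping $F$. Neither transitivity nor completeness is assumed. The number $4d+3$ cannot be lowered for this class of spaces, even if the cone may depend on the relation. On bounded subsets of $\mathbb R^d$, $3d+1$ fixed cubic criteria suffice, with a cone that depends on the relation. Closed relations with an indifference threshold on compact subsets of $\mathbb R^d$ are represented by finite unions of convex cones in $\mathbb R^{7d+3}$.

**Key words.** nontransitive preferences, scalarization, star-shaped cones, utility representation, vector optimization.

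## 1. Introduction

In vector optimization the elements of a set $X$ are compared by means of criteria $F=(F_1,\dots,F_N)$ and a cone $K\subset\mathbb R^N$:
$$x\succeq y\iff F(x)-F(y)\in K.\tag{1.1}$$
A convex cone gives a pre-order. Rubinov and Gasimov [15] showed that scalarization and scalar duality survive when $K$ is only strongly star-shaped, and so brought some nontransitive preferences into the theory. They take $F$ and $K$ as given. To know how far their theory reaches, one must know which preferences have the form (1.1), and with how many criteria.

Here is a simple example. Let $X=[0,3]$ and let $x\succeq y$ mean $x\geqslant y-1$. This relation is not transitive, and it is not given by a cone in $\mathbb R$. However, the vector $z=(x-y,\,x^2-y^2,\,x^3-y^3)$ satisfies $4z_1z_3-3z_2^2=z_1^2(x-y)^2$. Hence $x\succeq y$ if and only if $z_1\geqslant0$ or $4z_1z_3-3z_2^2\leqslant z_1^2$, and this condition defines a cone.

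Numerical representation of preferences is a classical subject in mathematical economics. A closed complete pre-order on a separable metric space is represented by one continuous function (Debreu [3]). Incomplete pre-orders require families of functions, which are in general infinite (see [6]). The result closest to ours is due to Nishimura and Ok [13]. They represent each closed reflexive relation on a compact metric space by a max-min over a compact family of compact sets of continuous utilities. Their theorem does not confine these utilities to a finite-dimensional space, and we know of no earlier bound on the number of criteria in terms of the dimension of $X$.

We prove that on a separable metric space of dimension at most $d$ the obvious necessary conditions for (1.1), closedness and reflexivity, are sufficient. The least number of continuous criteria that works for all such spaces and relations is exactly $4d+3$. Moreover, the cone can be fixed once and for all, and it can be chosen consistent with the Pareto order. Thus a single scalarizing function of $4d+3$ variables serves all these preferences. No such theorem holds for convex cones, even for finite partial orders.

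The proof uses an embedding of $X$ for which the direction of a chord determines its endpoints continuously. A discrete form of this idea is the use of Sidon sets to embed graphs in Cayley graphs [1]. Embeddings without parallel chords can be obtained by general position, as for $k$-regular mappings [2] and totally skew embeddings [7]. This is not enough here. The cone must be closed, so the limiting directions of short chords must also differ from the directions of all chords. We achieve this, without adding a dimension, by placing $X$ in the critical set of a $C^1$ mapping that is injective on $X$. The phenomenon goes back to Whitney [16], and our iteration is in the spirit of Nash [12].

We proceed as follows. Section 2 reduces the problem to a question about chords, which is answered in Section 3. The universal cone and the lower bound are given in Section 4. Subsets of $\mathbb R^d$ are treated in Section 5 and finite unions of convex cones in Section 6. Section 7 contains consequences for scalarization and duality.

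## 2. Preliminaries

Throughout, $X$ is a nonempty separable metric space and dimension means covering dimension. We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|$ the operator norm or the uniform norm. We put $\mathbf 1=(1,\dots,1)$. Cones are not assumed to be convex.

We use the class $\mathcal K(\mathbb R^N)$ of closed strongly star-shaped cones from [15], the sets $U(K)$ of admissible directions, and the functions
$$p_{u,K}(z)=\inf\{\lambda:\lambda u-z\in K\}.$$
By [15, Proposition 3.1, Corollary 3.1 and Theorem 3.1], we have $K\in\mathcal K(\mathbb R^N)$ and $u\in U(K)$ if and only if $K=\{z:q(z)\geqslant0\}$, where $q$ is continuous, positively homogeneous and
$$q(z+tu)=q(z)+t,\qquad t\in\mathbb R.\tag{2.1}$$
The reader may take this as the definition. In this case $p_{u,K}(z)=-q(-z)$ and $\operatorname{int}K=\{z:q(z)>0\}$. In particular,
$$0\in K\setminus\operatorname{int}K,\qquad K+tu\subset K\ \ (t\geqslant0),\qquad tu\notin K\ \ (t<0).\tag{2.2}$$
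We call $K\in\mathcal K(\mathbb R^N)$ *monotone* if $\mathbf 1\in U(K)$ and $K+\mathbb R^N_+\subset K$.

**DEFINITION 2.1.** A *continuous preference* on $X$ consists of a reflexive relation $\succeq$ with closed graph and an irreflexive relation $\succ$ with open graph, such that $x\succ y$ implies $x\succeq y$. It is *complete* if for all $x,y$ exactly one of $x\succeq y$ and $y\succ x$ holds. A continuous mapping $F:X\to\mathbb R^N$ and a cone $K\in\mathcal K(\mathbb R^N)$ *represent* the preference if (1.1) holds and
$$x\succ y\iff F(x)-F(y)\in\operatorname{int}K.$$

Every pair $F,K$ represents some continuous preference. The relation $\succ$ may be empty, so every closed reflexive relation is covered. A continuous function $\varphi$ on $X\times X$ that vanishes on the diagonal *generates* the preference given by $\varphi\geqslant0$ and $\varphi>0$. This preference is complete if $\varphi(x,y)=-\varphi(y,x)$.

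For $G:X\to\mathbb R^m$ and $G(x)\neq G(y)$ put
$$\sigma_G(x,y)=\frac{G(x)-G(y)}{|G(x)-G(y)|}.$$

**DEFINITION 2.2.** A continuous injective mapping $G$ is *chord-faithful* if $\sigma_G$ is a homeomorphism of $\{(x,y):x\neq y\}$ onto its image.

This property is preserved by restriction to subsets. When $N=m+1$, we identify $\mathbb R^m$ by a linear isometry with the hyperplane $H=\{z\in\mathbb R^N:\langle\mathbf 1,z\rangle=0\}$. We denote the orthogonal projection onto $H$ by $P$.

**PROPOSITION 2.1.** *Let $G:X\to\mathbb R^m=H$ be chord-faithful. Then each continuous preference on $X$ is represented by $G$ and a monotone cone in $\mathbb R^{m+1}$.*

*Proof.* Let $A$ be the closure of $\{t(G(x)-G(y)):t\geqslant0,\ x\succeq y\}$. Define $B$ in the same way from the pairs with $x\not\succ y$.

Let $x\neq y$ and $z=G(x)-G(y)$. If $z\in A$, then $\sigma_G(x,y)=\lim\sigma_G(x_k,y_k)$ with $x_k\succeq y_k$. Hence $(x_k,y_k)\to(x,y)$ and $x\succeq y$. Thus $z\in A$ if and only if $x\succeq y$. Similarly, $z\in B$ if and only if $x\not\succ y$. Both equivalences also hold for $x=y$, and always $z\in A\cup B$.

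Define on $\mathbb R^N$
$$q(z)=\frac{\langle\mathbf 1,z\rangle}{N}+\frac{\operatorname{dist}(Pz,B)-\operatorname{dist}(Pz,A)}{2N}.$$
This function is continuous, positively homogeneous and satisfies (2.1) with $u=\mathbf 1$. For $w\in\mathbb R^N_+$ we have
$$q(z+w)-q(z)\geqslant(\langle\mathbf 1,w\rangle-|w|)/N\geqslant0,$$
so the cone $K=\{q\geqslant0\}$ is monotone. For $z\in A\cup B$ we have $q(z)\geqslant0$ exactly when $z\in A$, and $q(z)>0$ exactly when $z\notin B$. ∎

There is a partial converse.

**PROPOSITION 2.2.** *Suppose that one mapping $F:X\to\mathbb R^N$ represents every complete continuous preference on $X$, each with some monotone cone. Then $G=P\circ F$ and $\sigma_G$ are injective.*

*Proof.* By Tietze's theorem and antisymmetrization, a continuous skew-symmetric function can be given arbitrary signs at finitely many off-diagonal pairs, no two of which are equal or reversed.

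Suppose that $G(x)=G(y)$ with $x\neq y$. We may assume that $F(x)-F(y)=t\mathbf 1$ with $t\geqslant0$. Then $x\succeq y$ for every represented preference, which is impossible.

Suppose that $\sigma_G(x,y)=\sigma_G(x',y')$ for two different pairs. These pairs are not reversed. Interchanging them if necessary, we have
$$F(x)-F(y)=\lambda(F(x')-F(y'))+t\mathbf 1,\qquad\lambda>0,\ t\geqslant0.$$
By (2.2), $x'\succeq y'$ implies $x\succeq y$ for every represented preference, which is again impossible. ∎

We shall use the following standard facts. For the first two see [5, Chapter 1].

**(D1)** There is a compact metric space $M_d$ of dimension $d$ that contains a homeomorphic copy of every separable metric space of dimension at most $d$. Its product with the Cantor set has dimension $d$.

**(D2)** If $X$ is compact and $\dim X\leqslant d$, then embeddings are dense in $C(X,\mathbb R^{2d+1})$. So are the mappings whose images lie in finite unions of simplices of dimension at most $d$.

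**(GP)** Let $Z$ be a countable union of smooth manifolds of dimension less than $m$, and let $\Lambda$ be a finite-dimensional vector space. Let $h:Z\times\Lambda\to\mathbb R^m$ be smooth on each piece, with $h(z,\cdot)$ affine and surjective for every $z$. Then $h(\cdot,a)$ has no zeros for almost all $a\in\Lambda$.

The last fact holds because $h^{-1}(0)$ is a countable union of manifolds of dimension less than $\dim\Lambda$.

## 3. Chord-Faithful Mappings and their Construction

In this section $(X,\varrho)$ is a compact metric space of dimension at most $d$, and $n=2d+1$. Denote by $\Sigma\subset\mathbb R^n$ the union of the $d$-dimensional faces of the unit cubes with integer vertices.

**PROPOSITION 3.1.** *For each continuous $e:X\to\mathbb R^n$ and each $\delta>0$ there is a continuous $\tilde e:X\to\delta\Sigma$ with $\|\tilde e-e\|\leqslant2\sqrt n\,\delta$.*

*Proof.* By (D2) we can move $e$ by at most $\delta$ so that its image has Hausdorff dimension at most $d$. For $i=n,n-1,\dots,d+1$ in turn, do the following in each $i$-dimensional face of the grid of mesh $\delta$. Choose a relatively interior point outside the current image, and project radially from it onto the boundary of the face.

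In each face the projection is Lipschitz on the compact image. So the bound on Hausdorff dimension persists, and the next choice is possible. No point leaves its closed cube. ∎

Next we crumple $\Sigma$, in such a way that a mapping with small derivative unfolds it.

**PROPOSITION 3.2.** *There are smooth mappings $j,r:\mathbb R^n\to\mathbb R^n$ and a constant $L$ such that*
$$\|j-\mathrm{id}\|\leqslant L,\qquad\|r-\mathrm{id}\|\leqslant L,\qquad\|Dr\|\leqslant L,$$
*and $\|Dr(z)\|\leqslant1/2$ for all $z\in j(\Sigma)$.*

*Proof.* Let $T=\mathbb R^n/\mathbb Z^n$. We identify functions on $T$ with periodic functions on $\mathbb R^n$. The image $\bar\Sigma$ of $\Sigma$ is a proper compact subset of $T$.

The torus with one point removed is an open parallelizable $n$-manifold, so by Hirsch's theorem [8] it admits an immersion into $\mathbb R^n$. Remove a point outside $\bar\Sigma$, and multiply the immersion by a large constant and by a cut-off function equal to one near $\bar\Sigma$. We obtain a smooth periodic $w:\mathbb R^n\to\mathbb R^n$ with $|Dw(z)v|\geqslant4|v|$ for all $z\in\Sigma$ and all $v$.

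Let $\iota:T\to\mathbb R^{2n}$ be a smooth embedding. Put $j=\mathrm{id}+w+a\circ\iota$, where $a:\mathbb R^{2n}\to\mathbb R^n$ is linear. Apply (GP) to $j(z)-j(z')$ on the set
$$Z=\{(z,z')\in\Sigma\times\Sigma:z-z'\notin\mathbb Z^n\},$$
whose dimension is at most $2d<n$. We find $a$ such that $j(z)\neq j(z')$ on $Z$. We take $a$ so small that $|Dj(z)v|\geqslant2|v|$ for $z\in\Sigma$.

Since $j$ commutes with integer translations, it induces a mapping $\bar j:T\to T$. This mapping is injective on $\bar\Sigma$ and is a local diffeomorphism at each point of $\bar\Sigma$. By compactness it maps an open neighbourhood $V$ of $\bar\Sigma$ diffeomorphically onto an open set.

Choose a smooth $\rho:T\to\mathbb R^n$ that agrees with $(j-\mathrm{id})\circ(\bar j|_V)^{-1}$ near $\bar j(\bar\Sigma)$, and put $r=\mathrm{id}-\rho$. Then $r\circ j=\mathrm{id}$ near $\Sigma$, so $Dr(j(z))=Dj(z)^{-1}$ for $z\in\Sigma$. The constant $L$ exists by periodicity. ∎

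By a *pair* $(e,f)$ we mean in this section a continuous $e:X\to\mathbb R^n$ together with a smooth, compactly supported $f:\mathbb R^n\to\mathbb R^n\times\mathbb R^n$. Put
$$G_{e,f}=(e,0)+f\circ e,\qquad\kappa(e,f)=\max_{x\in X}\|Df(e(x))\|.$$

**PROPOSITION 3.3.** *Let $\kappa(e,f)<\varepsilon$. Then there are pairs $(e',f')$, with $\|e'-e\|$ and $\|f'-f\|$ arbitrarily small, such that*
$$\kappa(e',f')<\varepsilon/2,\qquad\|Df'-Df\|\leqslant(L+2)\varepsilon.$$

*Proof.* The open set $V=\{z:\|Df(z)\|<\varepsilon\}$ contains $e(X)$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one near $e(X)$, and compactly supported in $V$. Put $j_\delta(z)=\delta j(z/\delta)$ and $r_\delta(z)=\delta r(z/\delta)$. With $\tilde e$ from Proposition 3.1, define
$$e'=j_\delta\circ\tilde e,\qquad f'=f+\chi\cdot(f\circ r_\delta-f).$$
As $\delta\to0$, we have $e'\to e$, $r_\delta\to\mathrm{id}$ and $f\circ r_\delta\to f$ uniformly. For small $\delta$ the mapping $r_\delta$ takes the support of $\chi$ into $V$, and
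$$\|Df'-Df\|\leqslant L\varepsilon+\varepsilon+\|D\chi\|\,\|f\circ r_\delta-f\|\leqslant(L+2)\varepsilon.$$
For small $\delta$ we also have $f'=f\circ r_\delta$ near $e'(X)$. Since $e'(X)\subset\delta j(\Sigma)$, we have $\|Dr_\delta\|\leqslant1/2$ on $e'(X)$. Hence $\kappa(e',f')<\varepsilon/2$. ∎

For $k\geqslant1$ denote by $\mathcal O_k$ the set of continuous mappings $G=(G^1,G^2):X\to\mathbb R^n\times\mathbb R^n$ with the following properties:

(a) $G^2(x)\neq G^2(y)$ whenever $\varrho(x,y)\geqslant1/k$;

(b) $\sigma_G(x,y)\neq\sigma_G(x',y')$ whenever each of the numbers $\varrho(x,y)$, $\varrho(x',y')$ and $\max(\varrho(x,x'),\varrho(y,y'))$ is at least $1/k$.

By compactness of $X$, the set $\mathcal O_k$ is open in the uniform norm.

**PROPOSITION 3.4.** *For each pair $(e,f)$ and each $k$ there are pairs $(e',f')$ with $G_{e',f'}\in\mathcal O_k$ and with $\|e'-e\|$, $\|f'-f\|$ and $\|Df'-Df\|$ arbitrarily small.*

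*Proof.* Approximate $e$ by an embedding, and apply Proposition 3.1 to this embedding with a small $\delta$. We obtain $e':X\to\delta\Sigma$, close to $e$, such that $e'(x)\neq e'(y)$ whenever $\varrho(x,y)\geqslant1/k$.

For a polynomial mapping $a:\mathbb R^n\to\mathbb R^{2n}$ of degree at most three, put $\Phi_a(z)=(z,0)+f(z)+a(z)$. Consider
$$\Phi_a(z_1)-\Phi_a(z_2)-t\bigl(\Phi_a(z_3)-\Phi_a(z_4)\bigr),\tag{3.1}$$
where $z_i\in\delta\Sigma$, $z_1\neq z_2$, $z_3\neq z_4$, $(z_1,z_2)\neq(z_3,z_4)$ and $t>0$. These parameters form a set of dimension at most $4d+1<2n$.

After equal points in (3.1) are collected, some coefficient is nonzero. Cubic polynomials interpolate arbitrary values at four points, so (3.1) is surjective as a function of $a$. By (GP), it has no zeros for almost all $a$. In the same way, since $2d<n$, the second component of $\Phi_a$ is injective on $\delta\Sigma$ for almost all $a$.

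Fix a cut-off function $\chi$ equal to one on $e'(X)$. Take a sufficiently small $a$ with both properties and put $f'=f+\chi a$. Then $G_{e',f'}=\Phi_a\circ e'\in\mathcal O_k$. ∎

**THEOREM 3.1.** *Every compact metric space of dimension at most $d$ admits a chord-faithful mapping into $\mathbb R^{4d+2}$.*

*Proof.* Start with $e_0=0$, $f_0=0$ and $\eta_1=1$. We write $G_k=G_{e_k,f_k}$.

Suppose that $\kappa(e_{k-1},f_{k-1})<2^{1-k}$ and that $\eta_k>0$ is given. Apply Proposition 3.3, and then Proposition 3.4 with a sufficiently small perturbation. We obtain a pair $(e_k,f_k)$ such that
$$G_k\in\mathcal O_k,\qquad\kappa(e_k,f_k)<2^{-k},\qquad\|Df_k-Df_{k-1}\|\leqslant(L+3)2^{1-k},$$
and such that $\|e_k-e_{k-1}\|$, $\|f_k-f_{k-1}\|$ and $\|G_k-G_{k-1}\|$ are at most $\eta_k$. Choose $0<\eta_{k+1}\leqslant\eta_k/2$ so that the closed ball of radius $2\eta_{k+1}$ about $G_k$ lies in $\mathcal O_k$.

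The sequences $e_k$, $f_k$ and $Df_k$ converge uniformly. Hence $e=\lim e_k$ is continuous, $f=\lim f_k$ is of class $C^1$, and
$$Df=0\quad\text{on }e(X).\tag{3.2}$$
The mapping $G=(e,0)+f\circ e=\lim G_k$ belongs to every $\mathcal O_k$. So $G^2$ and $\sigma_G$ are injective. Since $G^2$ factors through $e$, the mapping $e$ is injective as well.

It remains to show that $\sigma_G^{-1}$ is continuous. Let $\sigma_G(x_i,y_i)\to\sigma_G(x,y)$, and consider a subsequence along which $(x_i,y_i)\to(x',y')$. If $x'=y'$, then (3.2) and the continuity of $Df$ give
$$|f(e(x_i))-f(e(y_i))|=o(|e(x_i)-e(y_i)|).$$
Then the second component of $\sigma_G(x_i,y_i)$ tends to zero, which contradicts $G^2(x)\neq G^2(y)$. Thus $x'\neq y'$ and $\sigma_G(x',y')=\sigma_G(x,y)$, so $(x',y')=(x,y)$. By compactness the whole sequence converges to $(x,y)$. ∎

## 4. The Universal Cone and the Number of Criteria

**THEOREM 4.1.** *Let $d\geqslant0$ and $N=4d+3$.*

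(1) *There is a monotone cone $K_d\subset\mathbb R^N$ such that every continuous preference on every separable metric space of dimension at most $d$ is represented by $K_d$ and some continuous mapping $F$.*

(2) *For every such space $X$ there is one continuous $F:X\to\mathbb R^N$ such that every continuous preference on $X$ is represented by $F$ and some monotone cone.*

*Proof.* By (D1) we may assume that $X\subset M=M_d$. Assertion (2) follows from Theorem 3.1, applied to $M$, and Proposition 2.1.

To prove (1), let $\Delta$ be the diagonal of $M\times M$. Let $\mathcal L$ be the set of 1-Lipschitz functions on $M\times M$ that vanish on $\Delta$. By the Arzelà–Ascoli theorem $\mathcal L$ is compact in the uniform norm. Hence there is a continuous surjection $c\mapsto\varphi_c$ of the Cantor set $\mathcal C$ onto $\mathcal L$. The function
$$((x,c),(y,c'))\mapsto\varphi_c(x,y)$$
generates a continuous preference on the $d$-dimensional compact space $M\times\mathcal C$. By (2), this preference is represented by a mapping $\hat F$ and a monotone cone in $\mathbb R^N$. We take this cone as $K_d$.

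Now consider a continuous preference on $X$. Put
$$A=\Delta\cup\{(x,y)\in X^2:x\succeq y\},\qquad B=\Delta\cup\{(x,y)\in X^2:x\not\succ y\}.$$
The function $\varphi=\frac12(\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,A))$ belongs to $\mathcal L$. The sets $A$ and $B$ cover $X^2$, and passing to their closures adds no points of $X^2$. So the restriction of $\varphi$ to $X^2$ generates the given preference. Choose $c$ with $\varphi_c=\varphi$ and put $F(x)=\hat F(x,c)$. ∎

We turn to the lower bound. Let $Y$ be the set of nonnegative $(d+1)\times3$ matrices whose entries sum to one and which have at most one nonzero entry in each row. This is the classical $d$-dimensional polyhedron of van Kampen and Flores. The next argument is a doubled form of the Borsuk–Ulam proof that $Y$ does not embed in $\mathbb R^{2d}$ (see [11, Chapter 5]).

**PROPOSITION 4.1.** *Let $G_1,G_2:Y\to\mathbb R^m$ be continuous and $m\leqslant4d+1$. Then there are $\alpha_1,\alpha_2\geqslant0$, not both zero, and points $x_1\neq y_1$, $x_2\neq y_2$ of $Y$ such that*
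$$\alpha_1(G_1(x_1)-G_1(y_1))=\alpha_2(G_2(x_2)-G_2(y_2)).$$

*Proof.* Let $V$ be the space of $(d+1)\times3$ matrices with zero row sums. Its dimension is $2d+2$. For $a\in V$, let $\tilde a$ be obtained by subtracting from each row its median. The mapping $a\mapsto\tilde a$ is continuous, odd, and vanishes only at zero. The positive and negative parts $\tilde a^\pm$ belong to the cone $\mathbb R_+Y$.

Extend $G_i$ to this cone by positive homogeneity, and denote by $s(a)$ the sum of the entries of $\tilde a$. The mapping
$$(a_1,a_2)\mapsto\bigl(G_1(\tilde a_1^+)-G_1(\tilde a_1^-)-G_2(\tilde a_2^+)+G_2(\tilde a_2^-),\ s(a_1),\ s(a_2)\bigr)$$
from $V\times V$ to $\mathbb R^{m+2}$ is continuous and odd. Since $m+2<4d+4$, the Borsuk–Ulam theorem gives a zero $(a_1,a_2)\neq0$.

At this zero the matrices $\tilde a_i^+$ and $\tilde a_i^-$ have the same sum of entries $\alpha_i$, and $\alpha_1+\alpha_2>0$. If $\alpha_i>0$, put $x_i=\tilde a_i^+/\alpha_i$ and $y_i=\tilde a_i^-/\alpha_i$. These points differ because their supports are disjoint. If $\alpha_i=0$, take any two different points. ∎

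**THEOREM 4.2.** *Let $X=Y\times\{1,2\}$, a compact polyhedron of dimension $d$. Define a closed reflexive relation on $X$ by*
$$(x,i)\succeq(y,l)\iff i=l=1\ \text{ or }\ x=y.$$
*If (1.1) holds with a continuous $F:X\to\mathbb R^N$ and any $K\in\mathcal K(\mathbb R^N)$, then $N\geqslant4d+3$.*

*Proof.* Suppose that $N\leqslant4d+2$ and take $u\in U(K)$. Let $G_i$ be the composition of $F(\cdot,i)$ with the quotient mapping onto $\mathbb R^N/\mathbb Ru$. Apply Proposition 4.1 and put
$$v_i=\alpha_i(F(x_i,i)-F(y_i,i)).$$
Then $v_2=v_1+tu$ for some $t\in\mathbb R$. All points of $Y\times\{1\}$ are mutually related, so $\pm v_1\in K$. By (2.2), $v_2\in K$ if $t\geqslant0$, and $-v_2\in K$ if $t\leqslant0$. The points $(x_2,2)$ and $(y_2,2)$ are incomparable, so $\alpha_2=0$.

It follows that $\alpha_1>0$ and $v_1=-tu$. Now $\pm tu\in K$ gives $t=0$, so $F(x_1,1)=F(y_1,1)$. This is impossible, since $(x_1,1)\succeq(x_1,2)$ while $(y_1,1)\not\succeq(x_1,2)$. ∎

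Thus the number $4d+3$ is optimal in both parts of Theorem 4.1. Like the first example in [15], the extremal relation is a union of two closed pre-orders.

*Remark 4.1.* By Propositions 2.2 and 4.1, the number $4d+3$ in Theorem 4.1(2) remains optimal if only complete preferences are to be represented. We do not determine the optimal number for complete preferences when $F$ may depend on the preference.

For finite sets Theorem 4.1 gives three criteria. With convex cones no fixed number is enough, even for transitive relations.

**EXAMPLE 4.1.** Let $I$ be a set of $N+2$ elements. For each $J\subset I$ add two elements $a_J$ and $b_J$. Consider the partial order generated by $i\succeq b_J$ for $i\in J$ and $a_J\succeq i$ for $i\in I\setminus J$. Then $a_J\not\succeq b_J$ for all $J$.

Suppose that (1.1) holds with a convex cone $K\subset\mathbb R^N$. By Radon's theorem, for some $J$ the convex hulls of $F(J)$ and $F(I\setminus J)$ have a common point $z$. Then $F(a_J)-z\in K$ and $z-F(b_J)\in K$. Hence $a_J\succeq b_J$, a contradiction.

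## 5. Preferences on Subsets of $\mathbb R^d$

For subsets of $\mathbb R^d$, $d\geqslant1$, fewer criteria suffice and they can be written explicitly. Write $x=(x_0,\dots,x_{d-1})$ and put $x_i=0$ for all other integers $i$. Define $\Gamma:\mathbb R^d\to\mathbb R^{3d}$ by
$$\Gamma(x)=(x,g_0(x),\dots,g_{2d-1}(x)),\qquad g_k(x)=\sum_{i+l=k}x_ix_l+x_{k-d}^3.$$
Up to the order and scaling of coordinates, this is the mapping that Norfolk [14] proved to be totally skew near the origin. We need information about all of its chords.

**PROPOSITION 5.1.** *The mapping $\Gamma$ is chord-faithful on every bounded set. For $x\neq y$, the $2d+1$ vectors $\Gamma(x)-\Gamma(y)$, $\partial_i\Gamma(x)$, $\partial_i\Gamma(y)$ $(0\leqslant i<d)$ are linearly independent.*

*Proof.* Write $x=a+tv$ and $y=a-tv$ with $|v|=1$ and $t>0$. Then $\Gamma(x)-\Gamma(y)=2t(v,h)$, where
$$h_k=2\sum_{i+l=k}v_ia_l+3a_{k-d}^2v_{k-d}+t^2v_{k-d}^3.$$
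The direction of $(v,h)$ determines $(v,h)$ smoothly, since $|v|=1$.

Let $s$ be the least index with $v_s\neq0$. For $0\leqslant l<d$ we have $v_{s+l-d}=0$. So $h_{s+l}$ equals $2v_sa_l$ plus terms involving only $v$ and $a_0,\dots,a_{l-1}$. These equations determine $a$, and then $h_{s+d}$ determines $t^2$.

Thus $(v,a,t)\mapsto(v,h)$ is continuous and injective on $S^{d-1}\times\mathbb R^d\times[0,\infty)$, where the value $t=0$ is included. It is therefore a homeomorphism on compact subsets, which proves the first assertion.

The same triangular system shows that the derivative of this mapping is injective for $t>0$. So $\sigma_\Gamma$ is an immersion. In other words, $D\Gamma(x)\xi-D\Gamma(y)\eta$ is a multiple of $\Gamma(x)-\Gamma(y)$ only if $\xi=\eta=0$. This is the second assertion. ∎

**THEOREM 5.1.** *Let $X\subset\mathbb R^d$ be bounded.*

(1) *Every continuous preference on $X$ is represented by the fixed cubic mapping $\Gamma:X\to H\subset\mathbb R^{3d+1}$ and some monotone cone.*

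(2) *Let $d$ be a power of two and let $X$ have an interior point. If one continuous $F:X\to\mathbb R^N$ represents all complete continuous preferences on $X$ with monotone cones, then $N\geqslant3d+1$.*

*Proof.* Assertion (1) follows from Propositions 5.1 and 2.1.

For (2) we adapt the Stiefel–Whitney obstruction known for totally skew embeddings [7]. We may assume that $X$ contains the ball of radius 4 about the origin. Suppose that $N\leqslant3d$. By Proposition 2.2 there is a continuous injective $G:X\to\mathbb R^{3d-1}$ for which $\sigma=\sigma_G$ is injective. For $v\in S^{d-1}$ and $(a,b,\tau)\in S^{2d}\subset\mathbb R^d\times\mathbb R^d\times\mathbb R$ put
$$\Theta=(1+\tau)\,\sigma(a+2v+b,\ a-2v-b)-(1-\tau)\,\sigma(-a+2v-b,\ -a-2v+b).$$
If $\Theta=0$, comparison of norms gives $\tau=0$, and the injectivity of $\sigma$ gives $a=b=0$. So $\Theta$ has no zeros. It changes sign under each of the involutions
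$$(v,a,b,\tau)\mapsto(-v,a,-b,\tau),\qquad(v,a,b,\tau)\mapsto(v,-a,-b,-\tau).$$

The quotient of $S^{d-1}\times S^{2d}$ by these involutions is the projectivization of $\mathbb R^{d+1}\oplus d\gamma$, where $\gamma$ is the tautological line bundle over $\mathbb{RP}^{d-1}$. By the projective bundle theorem [9], its cohomology ring mod 2 is
$$\mathbb F_2[\alpha,\beta]\big/\bigl(\alpha^d,\ \beta^{d+1}(\alpha+\beta)^d\bigr),$$
where $\alpha$ and $\beta$ correspond to the two involutions. The mapping $\Theta$ is a nowhere vanishing section of the sum of $3d-1$ copies of the line bundle with class $\alpha+\beta$. Hence $(\alpha+\beta)^{3d-1}=0$.

Since $d$ is a power of two, $(\alpha+\beta)^d=\beta^d$, and the relations reduce to $\alpha^d=\beta^{2d+1}=0$. Then $(\alpha+\beta)^{3d-1}=\alpha^{d-1}\beta^{2d}\neq0$, a contradiction. ∎

*Remark 5.1.* For unbounded $X$, assertion (1) holds with $\Gamma(x/\sqrt{1+|x|^2})$ in place of $\Gamma(x)$. We do not know whether $3d+1$ can be lowered when $F$ may depend on the preference.

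**EXAMPLE 5.1.** A variable ordering structure (see [4]) assigns to each $y\in\mathbb R^d$ a cone $D(y)\ni0$, and $x\succeq y$ means $x-y\in D(y)$. If $D$ has a closed graph, this relation is closed and reflexive. So one fixed change of criteria turns every such structure into a constant monotone cone in $\mathbb R^{3d+1}$.

## 6. Finite Unions of Convex Cones

The basic examples in [15] are finite unions of convex cones with a common interior point. For them $p_{u,K}$ is a minimum of finitely many sublinear functions. They suffice whenever sufficiently close alternatives are indifferent.

**THEOREM 6.1.** *Let $X\subset\mathbb R^d$ be compact and let $\succeq$ be a closed relation on $X$. Assume that for some $\theta>0$ we have $x\succeq y$ whenever $|x-y|\leqslant2\theta$. Then (1.1) holds with a continuous $F:X\to\mathbb R^{7d+3}$ and a finite union $K$ of convex monotone cones.*

*Proof.* (1) *The criteria.* We use shifted grids, as in Kolmogorov's superposition theorem [10]. Let $0<\delta<\theta/(4\sqrt d)$. For $i=0,\dots,2d$ take the grid of mesh $\delta$ shifted by $i\delta\mathbf 1/(2d+1)$. Remove the points at distance less than $\delta/(6d+3)$ from its hyperplanes. There remains a family $\mathcal Q_i$ of disjoint closed cubes $Q$, with centres $z_Q$.

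In each coordinate direction, the closures of the slabs removed for different $i$ are disjoint. A pair $(x,y)$ has only $2d$ coordinates. Hence for some $i$ both $x$ and $y$ are interior points of cubes of $\mathcal Q_i$.

Choose pairwise different numbers $c_Q$, and continuous functions $\psi_i,\psi_i'$ on $\mathbb R^d$ such that
$$\psi_i(z)=|z-z_Q|^2,\qquad\psi_i'(z)=c_Q|z-z_Q|^2\qquad(z\in Q\in\mathcal Q_i).$$
Put $F=(\Gamma,\psi_0,\psi_0',\dots,\psi_{2d},\psi_{2d}')$, a mapping into $\mathbb R^{7d+2}=H$. It is chord-faithful on $X$, because $\sigma_\Gamma$ is a continuous function of $\sigma_F$.

(2) *Local separation.* Let $x^0,y^0\in X$ and $|x^0-y^0|\geqslant\theta$. These points are interior to two different cubes $Q,Q'$ of one family $\mathcal Q_i$. Put $W=(Q\times Q')\cap X^2$. A linear combination $\psi$ of $\psi_i$ and $\psi_i'$ equals $|z-z_Q|^2$ on $Q$ and $-|z-z_{Q'}|^2$ on $Q'$. Its values and gradients on these cubes are $O(\delta)$.

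Let $(x,y)\in W$, so that $|x-y|\geqslant\theta/2$. By Proposition 5.1 there is a linear combination $\omega$ of the coordinates of $\Gamma$, with coefficients $O(\delta)$, such that $\zeta=\psi+\omega$ satisfies
$$\zeta(x)=\zeta(y),\qquad\nabla(\zeta|_Q)(x)=\nabla(\zeta|_{Q'})(y)=0.$$
By compactness the implied constants depend only on $X$ and $\theta$. Fix $\delta$ so small that $\zeta$ is always strictly convex on $Q$ and strictly concave on $Q'$. Then $\zeta(x')>\zeta(y')$ for all other pairs $(x',y')\in W$. Thus some linear functional vanishes at $F(x)-F(y)$ and is positive at $F(x')-F(y')$ for all other pairs in $W$.

(3) *Long chords.* Assume also that $x^0\succeq y^0$. Since $F$ is chord-faithful, there is a closed spherical cap $D$, centred at $\sigma_F(x^0,y^0)$ and smaller than a hemisphere, with $\sigma_F^{-1}(D)\subset W$. The set
$$E=\{(x,y)\in\sigma_F^{-1}(D):x\succeq y\}$$
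is a compact neighbourhood of $(x^0,y^0)$ in the graph of $\succeq$. The convex cone $C$ generated by $\sigma_F(E)$ is closed.

Let $x\neq y$ and $F(x)-F(y)\in C$. Then $\sigma_F(x,y)\in D$, so $(x,y)\in W$. If $(x,y)\notin E$, the functional from (2) is positive on $C\setminus\{0\}$ and vanishes at $F(x)-F(y)$, which is impossible. Hence $x\succeq y$. Finitely many of the sets $E$ cover the compact set $\{(x,y):x\succeq y,\ |x-y|\geqslant\theta\}$. We keep the corresponding cones $C$.

(4) *Short chords.* Since $F$ is chord-faithful, the closure of $\{\sigma_F(x,y):0<|x-y|\leqslant\theta\}$ is disjoint from the compact set $\{\sigma_F(x,y):|x-y|\geqslant2\theta\}$. Cover the former set by finitely many small closed caps that miss the latter. The convex cones over these caps contain $F(x)-F(y)$ only if $|x-y|<2\theta$, and then $x\succeq y$.

(5) Let $C_1,\dots,C_s\subset H$ be the cones from (3) and (4), together with $\{0\}$. Then $x\succeq y$ if and only if $F(x)-F(y)\in\bigcup_lC_l$. The cones
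$$K_l=\{z\in\mathbb R^{7d+3}:\langle\mathbf 1,z\rangle\geqslant\operatorname{dist}(Pz,C_l)\}$$
are convex and monotone, and $K_l\cap H=C_l$. Take $K=\bigcup_lK_l$. ∎

*Remark 6.1.* The threshold assumption cannot be replaced by reflexivity. Let $X=\{0,1,1/2,1/3,\dots\}$ and label its nonzero points by the pairs of positive integers $i<l$. Let $\succeq$ consist of the diagonal, all pairs involving $0$, and the comparisons $(i,l)\succeq(l,k)$. This relation is closed.

A finite union of convex cones would make it a finite union of pre-orders. By Ramsey's theorem, one of them would contain both $(i,l)\succeq(l,k)$ and $(l,k)\succeq(k,h)$ for some $i<l<k<h$. This would give $(i,l)\succeq(k,h)$, which is false.

## 7. Scalarization and Scalar Duality

Put $p_d=p_{\mathbf 1,K_d}$. In this section $X$ is a separable metric space of dimension at most $d$ with a continuous preference, and $F$ is the mapping from Theorem 4.1(1).

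For these spaces we can strengthen the theorem of Nishimura and Ok [13]. All utilities can be taken to be weighted averages of $4d+3$ criteria, with a system of weights that depends only on $d$.

**COROLLARY 7.1.** *There is a compact family $\mathcal W_d$ of nonempty compact convex sets of probability vectors in $\mathbb R^{4d+3}$, depending only on $d$, such that*
$$x\succeq y\iff\max_{W\in\mathcal W_d}\ \min_{w\in W}\ \langle w,F(x)-F(y)\rangle\geqslant0.$$
*The inequality is strict if and only if $x\succ y$.*

*Proof.* Let $N=4d+3$. The monotone cone $K_d$ is the union of the proper closed convex cones $C_k=\mathbb R_+k+\mathbb R^N_+$, $k\in K_d$. The dual cone of $C_k$ is generated by the nonempty set $W_k$ of probability vectors $w$ with $\langle w,k\rangle\geqslant0$. Therefore
$$\min_{w\in W_k}\langle w,z\rangle=\max\{t:z-t\mathbf 1\in C_k\}.$$
The maximum of these numbers over $k$ is attained and equals $\max\{t:z-t\mathbf 1\in K_d\}=-p_d(-z)$. Let $\mathcal W_d$ be the closure of $\{W_k\}$ in the Hausdorff metric. Passing to the closure does not change the maximum. ∎

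We can also carry the scalar problems of [15] over to all these preferences. Call $\bar x\in X_0\subset X$ *weakly minimal* in $X_0$ if there is no $x\in X_0$ with $\bar x\succ x$.

**COROLLARY 7.2.** *A point $\bar x\in X_0$ is weakly minimal in $X_0$ if and only if it minimizes $f(x)=p_d(F(x)-F(\bar x))$ over $X_0$. If $X$ is compact and $X_0=\{x:g(x)\leqslant0\}$ with a continuous $g$, this is equivalent to*
$$\sup_{\lambda\geqslant0}\ \min_{x\in X}\ \bigl(f(x)+\lambda\max(g(x),0)\bigr)=0.\tag{7.1}$$

*Proof.* We have $f(\bar x)=0$, and $f(x)<0$ if and only if $\bar x\succ x$. This gives the first assertion.

The left side of (7.1) is at most $\min_{X_0}f$. Let $x_k$ attain the inner minimum for $\lambda=k$. Since $f$ is bounded, $\max(g(x_k),0)\to0$. A cluster point of $(x_k)$ therefore lies in $X_0$, and the value of $f$ there is at most the left side of (7.1). Hence this left side equals $\min_{X_0}f$. ∎

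*Remark 7.1.* Let $\psi$ be a continuous function on $X\times X$ with $\psi(x,x)=0$. The equilibrium problem on $X_0$ asks for $\bar x\in X_0$ such that $\psi(\bar x,x)\geqslant0$ for all $x\in X_0$. Its solutions are the weakly minimal points for the preference generated by $-\psi$. Thus every such problem in dimension $d$ is a vector optimization problem with $4d+3$ criteria and the same cone $K_d$. This is a statement about the scope of the model. The cone $K_d$ is not explicit, and no computational advantage is claimed.
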